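\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\xf}{\xi^{\flat}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[One Subsampling Design for All Stationary Models]{One Subsampling Design for All Stationary Regression Models in one Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

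\begin{abstract}
An optimal subsampling design is tied to one regression model. We show that, for a single unimodal covariate, knowing the model is worth only a constant factor. The flat design, which truncates the density of the covariate at a constant level, has $D$-efficiency at least $1/\sqrt{12}$ in polynomial regression of every degree. Its $D$-efficiency is at least $1/100$ in every stationary model, including trigonometric regression with any number of arbitrary frequencies, and the same factor holds for the information gain under every stationary Gaussian process prior. The bounds are valid for all unimodal distributions and all subsampling proportions, and the design can be implemented without knowing the distribution. In contrast, no rule based on fixed quantiles, such as IBOSS, has a positive guarantee beyond linear regression.
\end{abstract}

\maketitle

\section{Introduction}

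When the covariate values of very many units are on record but only a fraction of the responses can be measured or processed, the precision of the analysis depends on the rule that selects the units. One family of rules starts from a regression model. It contains leverage sampling \citep{ma} and the information-based optimal subdata selection (IBOSS) of \citet{wys}, which keeps the units with extreme covariate values. It also contains optimal subsampling designs, which maximize the information among all measures dominated by the distribution of the covariate \citep{wynn,fedorov,sahm,pw}. \citet{rs} characterize the $D$-optimal subsampling designs for polynomial regression in one covariate, \citet{gs} treat multiple linear regression, and \citet{yang} give an algorithm that comes close to the optimum in a specified model. \citet{rs} further find that a quadratic version of IBOSS, which does not use the distribution of the covariate, is highly efficient for several symmetric distributions. They leave open how this rule behaves without symmetry and what should replace it for higher degrees.

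A second family ignores the model and spreads the selected units evenly. This can be done through distances \citep{st} or by sampling inversely to an estimated density \citep{shang,hassanaly}, and the design studied below is the population version of the latter idea. We know of no bound, uniform over the models, on what it loses against the model-based optimum. The closest results concern an interval with no bound on the design density. There \citet{ks} study the arcsine design for polynomials of large degree. \citet{avron} prove that one sampling distribution serves for signal reconstruction under every spectral prior, at the price of logarithmic factors. Such results rest on pointwise inequalities for sums of $p$ exponentials; see \citet{erdelyi} and, for recent sharp forms, \citet{zhang}. The uniform pointwise bound on the sensitivity function of the uniform design is of order $p^2$, and it gives a $D$-efficiency of order $1/p$ only.

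Here we prove that the loss is bounded by an absolute constant. The constant depends neither on the model nor on its number of parameters, the subsampling proportion or the unimodal distribution of the covariate (Theorem~\ref{th:main}). A convexity argument reduces the problem to the level sets of the density. The main work is then an inequality for Gram determinants of exponentials with arbitrary real frequencies (Theorem~\ref{th:det}). The results also answer the two questions of \citet{rs} in the worst-case sense. A rule of IBOSS type has no positive guarantee for degree two without symmetry, or for degree three with symmetry (Theorem~\ref{th:quantile}), whereas capping a histogram has one for all degrees (Theorems~\ref{th:hist} and~\ref{th:poly}).

Section~\ref{sec:model} describes the models, and Section~\ref{sec:design} introduces the flat design and its implementation. Sections~\ref{sec:poly} and~\ref{sec:stat} give the guarantees for polynomial and for general stationary regression. Section~\ref{sec:eff} compares the flat design with other rules and examines the assumptions. Open points are discussed in Section~\ref{sec:conc}, and the Appendix contains the proofs.

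\section{Model Specification}\label{sec:model}

The responses follow the linear model
\[
Y_i=\f(X_i)^\top\boldsymbol\beta+\varepsilon_i,\qquad i=1,\dots,n,
\]
with $p$ parameters. The errors are independent and centered, have variance $\sigma_\varepsilon^2$, and are independent of the covariates. The $X_i$ are independent with density $f_X$, and $\operatorname{E}\|\f(X_i)\|^2<\infty$. We call $f_X$ \emph{unimodal} if all level sets $K_l=\{x:f_X(x)>l\}$, $l>0$, are convex. No symmetry, smoothness or boundedness is required. The covariate is real unless stated otherwise.

We call the model \emph{stationary} if the components of $\f$ are a basis of the complex linear span of
\[
x^je^{\ii\omega x},\qquad \omega\in\Omega,\quad 0\le j\le q_\omega,
\]
for a finite set $\Omega\subset\R$ and integers $q_\omega\ge0$. Such a span is invariant under shifts of $x$, and the class of these models is closed under changes of scale. Polynomial regression of degree $q$ is the case $\Omega=\{0\}$, $q_0=q$. Other members are trigonometric regression with any frequencies, however close to each other, and polynomial trends combined with periodic terms of polynomially varying amplitude. Real models have symmetric $\Omega$, but we need complex $\f$ as well for the application to Gaussian processes.

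\section{Subsampling Design}\label{sec:design}

Fix $0<\alpha<1$. As in \citet{rs}, a \emph{subsampling design} $\xi$ is a measure of mass $\alpha$ with density $f_\xi\le f_X$. For any finite measure $\mu$ write $\M(\mu)=\int\f\f^*\diff\mu$, where $\f^*$ is the conjugate transpose. The $D$-efficiency of $\xi$ is
\[
\eff_{D,\alpha}(\xi)=\left(\frac{\det\M(\xi)}{\sup_\eta\det\M(\eta)}\right)^{1/p},
\]
where $\eta$ ranges over all subsampling designs of mass $\alpha$. It does not depend on the basis chosen for the model.

The function $G(l)=\int\min(f_X,l)\diff x$ is continuous, rises from $0$ to $1$, and is strictly increasing while it is less than $1$. Hence $G(\lambda)=\alpha$ for exactly one $\lambda$. The \emph{flat design} $\xf$ has the density
\[
f_{\xf}(x)=\min(f_X(x),\lambda).
\]
It is uniform on the \emph{plateau} $K_\lambda$ and accepts all units outside the plateau. The model plays no part in its definition.

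Our first result reduces the efficiency of $\xf$ to a design problem without a density bound. Let $u_K$ denote the uniform probability measure on $K$.

\begin{theorem}\label{th:level}
Let $f_X$ be unimodal on $\R^d$, and let the components of $\f$ be continuous and linearly independent on every nonempty open set. Let $\delta\ge0$, and suppose that
\begin{equation}\label{eq:hyp}
\det\M(u_K+\delta\nu)\le\kappa^p\det\M(u_K)
\end{equation}
for every $K=K_l$, $0<l<\lambda$, and every probability measure $\nu$ on $K$. Then
\begin{equation}\label{eq:concl}
\det\M(\xf+\delta\alpha\nu)\le\kappa^p\det\M(\xf)
\end{equation}
for every probability measure $\nu$ on $K_\lambda$. If $\delta=1$, then $\eff_{D,\alpha}(\xf)\ge1/\kappa$.
\end{theorem}

The flat design can be generated without knowledge of $f_X$. Divide $\R$ into cells of width $h_n$, and let $N_C$ be the number of units in cell $C$. Let $r$ be the least positive integer with $\sum_C\min(N_C,r)\ge\lfloor\alpha n\rfloor$. Select $\lfloor\alpha n\rfloor$ units by taking $\min(N_C,r-1)$ or $\min(N_C,r)$ arbitrary units from each cell.

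\begin{theorem}\label{th:hist}
If $h_n\to0$ and $nh_n\to\infty$, then in each model of Section~\ref{sec:model} the selected set $S_n$ satisfies $n^{-1}\sum_{i\in S_n}\f(X_i)\f(X_i)^*\to\M(\xf)$ almost surely.
\end{theorem}

\section{Flat Subsampling for Polynomial Regression}\label{sec:poly}

For polynomials the worst case can be determined within a factor of two. With $0^0=1$, put
\[
\rho_j=\frac{j^j(j-1)^{j-1}}{(2j-1)^{2j-1}}\cdot\frac{2j+1}{4^j}\binom{2j}{j}^2,
\qquad e_q=(\rho_1\cdots\rho_q)^{-1/(q+1)}.
\]

\begin{theorem}\label{th:poly}
In polynomial regression of degree $q\ge1$ with a unimodal covariate,
\[
\eff_{D,\alpha}(\xf)\ge\frac{e_q}{2}\ge\frac1{\sqrt{12}}\qquad\text{for all }\alpha\in(0,1).
\]
The number $e_q$ is the $D$-efficiency of $u_{[-1,1]}$ among all probability measures on $[-1,1]$, and $e_q\to\pi/4$ as $q\to\infty$.
\end{theorem}

\begin{example}[uniform distribution]\label{ex:unif}
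If $X_i$ is uniform on a convex body $K$, then $\xf=\alpha u_K$. Every probability measure $\nu$ on $K$ is a weak limit of probability measures on $K$ with bounded densities, and $\alpha$ times such a measure is a subsampling design for small $\alpha$. Therefore
\begin{equation}\label{eq:limit}
\lim_{\alpha\to0}\eff_{D,\alpha}(\xf)=\left(\frac{\det\M(u_K)}{\max_\nu\det\M(\nu)}\right)^{1/p}.
\end{equation}
For an interval the limit is $e_q$, so the worst-case efficiency for degree $q$ lies between $e_q/2$ and $e_q$. The first values are $e_1\approx0.577$, $e_2\approx0.585$ and $e_3\approx0.603$.
\end{example}

A bound that is free of the degree also holds for several covariates.

\begin{theorem}\label{th:multi}
Let $f_X$ be unimodal on $\R^d$, and let the model consist of all polynomials of total degree at most $q$. Then $\eff_{D,\alpha}(\xf)\ge(2^{d+1}e\sqrt d\,)^{-1}$ for all $q\ge1$ and all $\alpha\in(0,1)$.
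\end{theorem}

This covers, in particular, every log-concave density.

\section{Flat Subsampling for Stationary Regression}\label{sec:stat}

We now state the main result.

\begin{theorem}\label{th:main}
For every stationary model, every unimodal covariate and every $\alpha\in(0,1)$,
\[
\eff_{D,\alpha}(\xf)\ge\frac1{100}.
\]
\end{theorem}

It follows from Theorem~\ref{th:level} and the next inequality with $\delta=1$ and $\theta=1/4$, because $\kappa(1,1/4)=33e^{3/4}/\sin^2 1<99$.

\begin{theorem}\label{th:det}
Consider a stationary model, a bounded interval $K$ of positive length and a probability measure $\nu$ on $K$. For all $\delta\ge0$ and $0<\theta\le1/4$,
\[
\det\M(u_K+\delta\nu)\le\kappa(\delta,\theta)^p\det\M(u_K),
\quad\text{where}\quad
\kappa(\delta,\theta)=\Bigl(1+\frac{8\delta}{\theta}\Bigr)e^{3\theta}\Bigl(\frac{4\theta}{\sin4\theta}\Bigr)^2.
\]
\end{theorem}

In the proof the frequencies are divided into blocks, and the regression functions of each block are averaged over a window adapted to that block. Averaging limits what $\nu$ can gain, but it requires a slightly longer interval. The blocks are chosen so that the remaining gain and the cost of lengthening the interval are both $O(p)$ on the logarithmic scale.

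The constant does not depend on $p$, so the result extends to nonparametric regression. Let $Y_i=Z(X_i)+\varepsilon_i$ with normal errors, where $Z$ is a stationary Gaussian process with continuous covariance function $c$. Let $C_\xi$ be the integral operator with kernel $c(x-x')$ on $L^2(\xi)$, and put
\[
\mathcal I(\tau,\xi)=\tfrac12\log\det(I+\tau C_\xi).
\]
If $\xi$ gives mass $1/n$ to each selected unit and $\tau=n/\sigma_\varepsilon^2$, this is the expected information gain about $Z$ in the sense of \citet{lindley}, that is, the Bayesian $D$-criterion.

\begin{corollary}\label{cor:gp}
Let the covariate be unimodal. For every continuous stationary covariance function, every $\tau>0$ and every subsampling design $\eta$ of mass $\alpha$,
\[
\mathcal I(\tau,\eta)\le\mathcal I(100\,\tau,\xf).
\]
\end{corollary}

This applies, for instance, to Mat\'ern, Gaussian and periodic covariances with any values of their hyperparameters. The freedom in $\delta$ and $\theta$ yields two further consequences.

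\begin{corollary}\label{cor:eig}
Under the assumptions of Theorem~\ref{th:main}, the $j$th largest eigenvalue of $\M(\xf)^{-1}\M(\eta)$ is at most $350(p/j)^2$ for every subsampling design $\eta$.
\end{corollary}

In particular, $\xf$ has efficiency at least $1/(350p^2)$ for every homogeneous criterion that is monotone in the Loewner order.

\begin{corollary}\label{cor:mix}
Let $f_X=f_1+\dots+f_k$ with nonnegative unimodal functions $f_j$. Let $\xi_j$ be the flat design of mass $\alpha/k$ under $f_j$, or the measure with density $f_j$ if $\int f_j\le\alpha/k$. Then every subsampling design $\xi\ge\xi_1+\dots+\xi_k$ has $\eff_{D,\alpha}(\xi)\ge1/(300k^2)$ in every stationary model.
\end{corollary}

\section{Efficiency}\label{sec:eff}

The bounds above refer to the worst case, and in standard situations the flat design does much better.

\begin{example}[normal distribution]
For the standard normal density $\phi$ the plateau is $(-a,a)$, where $a^2$ is the $(1-\alpha)$-quantile of the $\chi^2_3$-distribution. The second and fourth moments of $\xf$ are
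\[
m_2=\alpha+\tfrac23a^3\phi(a),\qquad m_4=3m_2+\tfrac25a^5\phi(a).
\]
Combining them with the efficiencies of uniform random subsampling in \citet[Table~6]{rs} gives Table~\ref{tab:eff}.
\end{example}

\begin{table}[h]
\centering
\caption{$D$-efficiencies for a standard normal covariate}\label{tab:eff}
\begin{tabular}{ll|cccc}\toprule
 & & $\alpha=0.5$ & $0.3$ & $0.1$ & $0.01$\\\midrule
linear regression & flat & 0.93 & 0.87 & 0.80 & 0.73\\
 & uniform random & 0.73 & 0.62 & 0.48 & 0.34\\\midrule
quadratic regression & flat & 0.99 & 0.96 & 0.92 & 0.84\\
 & uniform random & 0.73 & 0.60 & 0.42 & 0.25\\\bottomrule
\end{tabular}
\end{table}

Uniform random subsampling has no positive guarantee, since its efficiency in this example tends to zero with $\alpha$ \citep[Section~6]{rs}. We show next that rules of IBOSS type have none either. A \emph{quantile rule} is a function $w:(0,1)\to[0,1]$ with integral $\alpha$. It produces the design $\xi_w$ with density $w(F_X(x))f_X(x)$, where $F_X$ is the distribution function. IBOSS and its quadratic version are quantile rules. The function $w$ may depend on $q$ and $\alpha$.

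\begin{theorem}\label{th:quantile}
For each $q\ge2$ there is a constant $c_q$ such that, in polynomial regression of degree $q$, the following holds for every $\alpha\le1/e$ and every quantile rule $w$.
\begin{itemize}
\item[(i)] For some decreasing density on $[0,1]$,
\[
\eff_{D,\alpha}(\xi_w)\le c_q(\log(1/\alpha))^{-(q-1)/(q+1)}.
\]
\item[(ii)] If $q\ge3$, then for some symmetric unimodal density on $[-1,1]$,
\[
\eff_{D,\alpha}(\xi_w)\le c_q(\log(1/\alpha))^{-(q-2)/(q+1)}.
\]
\end{itemize}
\end{theorem}

Two examples show the role of the assumptions in Theorem~\ref{th:main}. Without a restriction on the shape of the density, no design at all is efficient for all stationary models.

\begin{example}[many modes]\label{ex:modes}
Let $k\ge2$, $\alpha\le2/k$ and $\f(x)=(\cos\omega x,\sin\omega x)^\top$. Take $x_1,\dots,x_k$ linearly independent over the rationals. By Kronecker's theorem there is, for each $j$, a frequency $\omega_j$ such that, modulo $2\pi$, $\omega_jx_j$ is as close as we wish to $\pi/2$ and $\omega_jx_l$ is as close as we wish to $0$ for $l\ne j$. Let $X_i$ be uniform on the union of $k$ sufficiently short intervals of equal length around these points.

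If a design gives mass $\alpha b$ to the $j$th interval, then for $\omega=\omega_j$ its matrix $\M(\xi)/\alpha$ is arbitrarily close to $\operatorname{diag}(1-b,b)$. The value $b=1/2$ is feasible for each $j$, but every design has $b\le1/k$ for some $j$. So every design has efficiency at most $3/\sqrt k$ in one of these $k$ models.
\end{example}

With two covariates, shift invariance of the model no longer protects the flat design, in spite of Theorem~\ref{th:multi}.

\begin{example}[uniform distribution on the disc]
The harmonic polynomials of degree at most $q$ form a shift-invariant space. In polar coordinates it has the basis $1$, $r^j\cos j\vartheta$, $r^j\sin j\vartheta$, $j=1,\dots,q$. The information matrix is diagonal for the uniform measures on the unit disc and on the unit circle, with entries $1/(2j+2)$ and $1/2$, respectively, for degree $j\ge1$. Hence the limit in \eqref{eq:limit} is at most $((q+1)!)^{-2/(2q+1)}$, which tends to zero as $q\to\infty$.
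\end{example}

\section{Concluding Remarks}\label{sec:conc}

For one unimodal covariate, the subsample can be drawn before a stationary model has been chosen, at a bounded cost in $D$-efficiency. It suffices to keep the sparse regions completely and to thin the dense region to a constant level. By Theorem~\ref{th:quantile}, it is essential that this rule uses the values of the covariate and not only their ranks.

We do not claim that the constants are sharp. The best constant in Theorem~\ref{th:main} lies between $1/100$ and $1/\sqrt3$, and we know of no example below the value $1/\sqrt3$ approached in linear regression. For $k$ modes the best guarantee has an order between $k^{-2}$ and $k^{-1/2}$. As in \citet{rs}, the results concern continuous designs. Theorem~\ref{th:hist} transfers them to large samples for each fixed model, and it remains open how fast the model may grow with $n$.

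\appendix
\section{Proofs}

For Hermitian matrices $\bA>0$ and $\bB\ge0$ put
\[
H(\bA,\bB)=\log\det(\bA+\bB)-\log\det\bA.
\]
The following properties are known; compare \citet{dc}.

\begin{lemma}\label{lem:convex}
$H(\bA,\bB)$ is decreasing and convex in $\bA$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
The first two derivatives in a Hermitian direction $\bE$ are
\[
\trace\bigl(((\bA+\bB)^{-1}-\bA^{-1})\bE\bigr)
\quad\text{and}\quad
\trace\bigl((\bA^{-1}\bE)^2\bigr)-\trace\bigl(((\bA+\bB)^{-1}\bE)^2\bigr).
\]
Since $0<(\bA+\bB)^{-1}\le\bA^{-1}$, the first is nonpositive for $\bE\ge0$. The second is nonnegative because $\trace(\mathbf P\bE\mathbf Q\bE)$ increases in each of $\mathbf P,\mathbf Q\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:level}]
For $0<l\le\lambda$ the set $K_l$ is convex and has finite positive volume, so it is bounded. The identity $\min(f_X,\lambda)=\int_0^\lambda\mathbf 1_{K_l}\diff l$ shows that
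\[
\xf/\alpha=\int_0^\lambda u_{K_l}\,\pi(\diff l),\qquad \pi(\diff l)=\alpha^{-1}|K_l|\diff l,
\]
and $\pi$ is a probability measure. A probability measure $\nu$ on $K_\lambda$ is carried by every $K_l$ with $l<\lambda$. Lemma~\ref{lem:convex}, Jensen's inequality and \eqref{eq:hyp} give
\[
H\bigl(\M(\xf)/\alpha,\delta\M(\nu)\bigr)\le\int_0^\lambda H\bigl(\M(u_{K_l}),\delta\M(\nu)\bigr)\pi(\diff l)\le p\log\kappa,
\]
which is \eqref{eq:concl}.

Any subsampling design $\eta$ satisfies $f_\eta\le f_X=f_{\xf}$ outside $K_\lambda$ and has mass at most $\alpha$ on $K_\lambda$. Hence
\begin{equation}\label{eq:dom}
\eta\le\xf+\alpha\nu\quad\text{for some probability measure $\nu$ on $K_\lambda$.}
\end{equation}
For $\delta=1$ it follows that $\det\M(\eta)\le\kappa^p\det\M(\xf)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hist}]
Let $\hat f_n$ and $g_n$ be the histograms of all units and of the selected units, with the counts divided by $nh_n$ in both cases. For $\lambda_n=r/(nh_n)$ and $\lambda_n'=(r-1)/(nh_n)$,
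\[
\min(\hat f_n,\lambda_n')\le g_n\le\min(\hat f_n,\lambda_n).
\]
Under the conditions on $h_n$, $\int|\hat f_n-f_X|\to0$ almost surely for every density \citep[Chapter~3]{dg}. Integration gives $G(\lambda_n')\le\alpha+o(1)$ and $G(\lambda_n)\ge\alpha-o(1)$. Since $\lambda_n-\lambda_n'\to0$, both levels tend to $\lambda$, and $g_n\to f_{\xf}$ in $L^1$.

As $h_n\to0$, the measure with mass $1/n$ at each selected $X_i$ converges weakly to $\xf$. The function $\f\f^*$ is continuous. It is uniformly integrable for these measures by the strong law of large numbers, applied to $\|\f(X_i)\|^2\mathbf 1\{|X_i|>R\}$ for integers $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
Use the monomial basis on $[-1,1]$. Then $\det\M(u_{[-1,1]})$ is the product over $j=1,\dots,q$ of the squared norms $4^j/((2j+1)\binom{2j}j^2)$ of the monic Legendre polynomials. The $D$-optimal probability measure is symmetric with even canonical moments $p_{2j}=(q-j+1)/(2q-2j+1)$ \citep[Chapter~5]{ds}. With $p_0=0$ its determinant is
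\[
\prod_{j=1}^q\bigl((1-p_{2j-2})p_{2j}\bigr)^{q-j+1}=\prod_{j=1}^q\frac{j^j(j-1)^{j-1}}{(2j-1)^{2j-1}}.
\]
So $e_q$ is the efficiency of the uniform measure on $[-1,1]$ and, by affine invariance, on any interval $K$. Since $(u_K+\nu)/2$ is a probability measure, \eqref{eq:hyp} holds with $\delta=1$ and $\kappa=2/e_q$.

We have $\rho_1=3$, $\rho_2=5/3$ and $\rho_3=1.512$. With $N=2j-1$, the first factor of $\rho_j$ equals $2^{-N}(1+1/N)(1-1/N^2)^{j-1}$. Together with $\binom{2j}j\le4^j/\sqrt{\pi j}$ this gives
\[
\rho_j\le\frac4\pi\cdot\frac{2j+1}{2j-1}<\sqrt3\qquad(j\ge4).
\]
Thus $\rho_1\cdots\rho_q\le3^{(q+1)/2}$ and $e_q\ge1/\sqrt3$. By Stirling's formula $\rho_j\to4/\pi$, so $e_q\to\pi/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:multi}]
Let $K$ be a level set as in Theorem~\ref{th:level}, $\mu$ a probability measure on $K$, and $0<t<1$. The map
\[
Th(x)=\int h((1-t)x+ty)\,u_K(\diff y)
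\]
acts on the polynomials of degree at most $q$. It is triangular in the monomial basis, with diagonal entry $(1-t)^j$ for degree $j$. Hence $\det T\ge(1-t)^{qp}$.

For $x\in K$, $Th(x)$ is the average of $h$ over the subset $(1-t)x+tK$ of $K$, which has $u_K$-measure $t^d$. For a basis $h_1,\dots,h_p$ that is orthonormal in $L^2(u_K)$, Bessel's inequality therefore gives $\sum_jTh_j(x)^2\le t^{-d}$. So the Gram matrix of the $Th_j$ in $L^2(\mu)$ has trace at most $t^{-d}$, and
\[
(1-t)^{2qp}\,\frac{\det\M(\mu)}{\det\M(u_K)}\le(pt^d)^{-p}.
\]
Take $N=2q+d$ and $t=d/N$. We have $p=\binom{q+d}d\ge2^{-d}\binom Nd$. Since $m!\,e^m/m^m$ increases in $m$ and is at most $e\sqrt m$,
\[
pt^d(1-t)^{2q}\ge2^{-d}\,\frac{d^d}{d!}\cdot\frac{N!/N^N}{(2q)!/(2q)^{2q}}\ge2^{-d}\,\frac{d^de^{-d}}{d!}\ge\frac{2^{-d}}{e\sqrt d}.
\]
The choice $\mu=(u_K+\nu)/2$ gives \eqref{eq:hyp} with $\delta=1$ and $\kappa=2^{d+1}e\sqrt d$.
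\end{proof}

Three lemmas prepare the proof of Theorem~\ref{th:det}. For a finite set $A\subset\R$ let $V_A$ be the span of the functions $e^{\ii\omega x}$, $\omega\in A$. Let $D_A(\mu)$ be their Gram determinant in $L^2(\mu)$, with $D_\emptyset=1$. We write $D_A[\ell]$ when $\mu$ is Lebesgue measure on $[0,\ell]$. Finally, let
\[
P_y(s)=\frac{y}{s^2+y^2},\qquad y>0.
\]
This kernel has integral $\pi$, and $P_y(s)$ increases in $y$ for $y\le|s|$.

The first lemma constructs the blocks by a stopping-time argument in the manner of Calder\'on and Zygmund.

\begin{lemma}\label{lem:blocks}
Let $\Omega$ consist of $p$ real numbers. There are a partition of $\Omega$ into nonempty blocks $B_1,\dots,B_r$, centers $s_1,\dots,s_r\in\R$ and heights $y_1\ge\dots\ge y_r>0$ such that, with $a_\omega=y_m$ for $\omega\in B_m$,
\begin{itemize}
\item[(i)] $|\omega-s_m|\le8y_m$ for $\omega\in B_m$,
\item[(ii)] $\sum_{\omega\in\Omega}P_{a_\omega}(s-\omega)\le1/4$ for all $s\in\R$, and
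\item[(iii)] $y_1+\dots+y_r\le8p$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Put $y_0=\infty$. Suppose that $B_1,\dots,B_{m-1}$ have been chosen and that the set $U_m$ of remaining points is not empty. Define
\[
\Phi_m(s,y)=\sum_{\omega\in\Omega\setminus U_m}P_{a_\omega}(s-\omega)+\sum_{\omega\in U_m}P_y(s-\omega).
\]
Among the real pairs $(s,y)$ with
\[
0<y\le y_{m-1},\qquad\dist(s,U_m)\le y,\qquad\Phi_m(s,y)\ge1/4,
\]
let $(s_m,y_m)$ be one with the largest $y$. Such pairs exist, for example $(\omega,\min(4,y_{m-1}))$ with $\omega\in U_m$. The maximum is attained by compactness, where for $m=1$ we use $\Phi_1(s,y)\le p/y$. Set $B_m=\{\omega\in U_m:|\omega-s_m|\le8y_m\}$. This set is not empty, so the process ends, and (i) holds.

We show by induction that
\begin{equation}\label{eq:inv}
\Phi_m(s,y)\le1/4\qquad\text{for all $s$ and all }y_m\le y\le y_{m-1}.
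\end{equation}
For $y=y_{m-1}$ this holds because $\Phi_1(s,\infty)=0$ and, for $m>1$, $\Phi_m(s,y_{m-1})=\Phi_{m-1}(s,y_{m-1})$. For $y_m<y<y_{m-1}$ put
\[
y'=\min\bigl(\max(y,\dist(s,U_m)),\,y_{m-1}\bigr).
\]
The monotonicity of $P_y$ gives $\Phi_m(s,y)\le\Phi_m(s,y')$. If $y'=y_{m-1}$, we are done. Otherwise $y'\ge\dist(s,U_m)$ and $y'>y_m$, so $\Phi_m(s,y')<1/4$ by the maximality of $y_m$. The case $y=y_m<y_{m-1}$ follows by continuity. This proves \eqref{eq:inv}, and (ii) is the case $m=r$, $y=y_r$.

For (iii), fix $m$. The height $8y_m$ lies in $[y_l,y_{l-1}]$ for some $l\le m$, and $U_l\supset U_{m+1}$. By \eqref{eq:inv},
\[
\sum_{\omega\in U_{m+1}}P_{8y_m}(s_m-\omega)\le1/4.
\]
For $|s|\ge8y$ we have $P_y(s)\le P_{8y}(s)/4$. So the points of $U_{m+1}$ contribute at most $1/16$ to $\Phi_m(s_m,y_m)\ge1/4$, and those of $B_1\cup\dots\cup B_m$ contribute at least $3/16$. Multiplying by $y_m$ and summing over $m$, we get
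\begin{equation}\label{eq:pack}
\frac3{16}\sum_my_m\le\sum_{\omega\in\Omega}\ \sum_{m:\,y_m\le a_\omega}y_mP_{a_\omega}(s_m-\omega).
\end{equation}

The centers are well separated. Indeed, for $m<m'$ some point of $U_{m+1}$ lies within $y_{m'}$ of $s_{m'}$, so that
\[
|s_m-s_{m'}|>8y_m-y_{m'}\ge7\max(y_m,y_{m'}).
\]
Now fix $\omega$ and consider only the centers occurring in the inner sum of \eqref{eq:pack}. Choose one that is closest to $\omega$. Its term is at most $1$. To every other center $s_m$ assign the gap between $s_m$ and the next center in the direction of the chosen one. These gaps are disjoint. The gap of $s_m$ has length at least $7y_m$, and $P_{a_\omega}(s-\omega)\ge P_{a_\omega}(s_m-\omega)$ on it. Hence the inner sum is at most $1+\pi/7<3/2$, and \eqref{eq:pack} gives (iii).
\end{proof}

The second lemma bounds the cost of lengthening the interval. Passing to damped exponentials is a classical device for endpoint estimates \citep[compare][]{erdelyi}, and the first step of the proof is a form of Bernstein's inequality for model spaces \citep[compare][]{dyakonov}.

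\begin{lemma}\label{lem:extend}
Let $a_\omega>0$, $\omega\in A$, satisfy $\sum_{\omega\in A}P_{a_\omega}(s-\omega)\le1/4$ for all $s$, and put $a=\sum_{\omega\in A}a_\omega$. Then
\[
\log D_A[\ell']-\log D_A[\ell]\le3a(\ell'-\ell)\qquad\text{for }1\le\ell\le\ell'.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
Let $z_\omega=-a_\omega+\ii\omega$, and let $W$ be the span of the $e^{z_\omega x}$ in $L^2(0,\infty)$.

\emph{Step 1: functions in $W$ have at least half of their energy on $[0,1]$.} For $g=\sum c_\omega e^{z_\omega x}$ and real $s$ put
\[
\hat g(s)=\int_0^\infty g(x)e^{-\ii sx}\diff x=\sum_\omega\frac{c_\omega}{\ii s-z_\omega},
\qquad
\Theta(s)=\prod_\omega\frac{\ii s+\bar z_\omega}{\ii s-z_\omega}.
\]
Then $|\Theta|=1$ and $\ii\Theta'(s)/\Theta(s)=2\sum_\omega P_{a_\omega}(s-\omega)\le1/2$. The function $\Theta\,\overline{\hat g}$ is rational, vanishes at infinity, and has at most simple poles, located where $\ii s=z_\omega$. It is therefore the transform of some $\tilde g\in W$.

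By Plancherel's theorem, $2\pi\int_0^\infty x|g|^2\diff x=\int\ii\hat g'\,\overline{\hat g}\diff s$. We add the same identity for $\tilde g$ and use $\int(|\hat g|^2)'\diff s=0$. This gives
\[
\int_0^\infty x\bigl(|g|^2+|\tilde g|^2\bigr)\diff x=\frac1{2\pi}\int\frac{\ii\Theta'}{\Theta}\,|\hat g|^2\diff s\le\frac12\int_0^\infty|g|^2\diff x.
\]
Hence $\int_1^\infty|g|^2\le\frac12\int_0^\infty|g|^2$.

\emph{Step 2: an endpoint bound on $W$.} For an orthonormal basis $(g_j)$ of $W$,
\[
\sum_j|g_j(0)|^2=-2\re\sum_j\langle g_j',g_j\rangle=-2\re\sum_\omega z_\omega=2a,
\]
because the middle sum is the trace of differentiation on $W$. With Step~1 we obtain $|g(0)|^2\le4a\int_0^1|g|^2$ for $g\in W$. By the Riesz representation theorem there is $\varphi\in L^2[0,1]$ with $\|\varphi\|^2\le4a$ and
\begin{equation}\label{eq:repr}
\int_0^1\varphi(x)e^{\zeta x}\diff x=1
\end{equation}
for all exponents $\zeta=z_\omega$, $\omega\in A$.

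\emph{Step 3: removing the damping.} We move the exponents to the imaginary axis one at a time. Suppose that \eqref{eq:repr} holds for the current exponents, and let $z=z_\omega$ be one that has not been moved. The function
\[
v(x)=e^{-zx}\Bigl(1-\int_0^x\varphi(y)e^{zy}\diff y\Bigr)
\]
satisfies $v(0)=1$, $v(1)=0$ and $\varphi=-v'-zv$. Integration by parts gives, for all complex $\zeta$ and $\zeta_0$,
\begin{equation}\label{eq:parts}
\int_0^1(-v'-\zeta_0v)e^{\zeta x}\diff x=1+(\zeta-\zeta_0)\int_0^1ve^{\zeta x}\diff x.
\end{equation}
Every other current exponent $\zeta$ differs from $z$ in its imaginary part. Taking $\zeta_0=z$ shows that $\int_0^1ve^{\zeta x}\diff x=0$ for these $\zeta$. By \eqref{eq:parts} with $\zeta_0=\ii\omega$, the function $\tilde\varphi=-v'-\ii\omega v$ satisfies \eqref{eq:repr} for these exponents and for $\zeta=\ii\omega$.

Moreover $\varphi=\tilde\varphi+a_\omega v$ and $2\re\langle\tilde\varphi,v\rangle=|v(0)|^2-|v(1)|^2=1$. Therefore
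\[
\|\varphi\|^2=\|\tilde\varphi\|^2+a_\omega+a_\omega^2\|v\|^2\ge\|\tilde\varphi\|^2+a_\omega.
\]
After all moves we have a function of squared norm at most $3a$ that satisfies \eqref{eq:repr} for all $\zeta=\ii\omega$, $\omega\in A$. Consequently
\begin{equation}\label{eq:end}
|h(0)|^2\le3a\int_0^1|h|^2\diff x\qquad\text{for all }h\in V_A.
\end{equation}

\emph{Step 4: conclusion.} Differentiation of the Gram determinant gives
\[
\frac{\diff}{\diff\ell}\log D_A[\ell]=\max_{0\ne h\in V_A}\frac{|h(\ell)|^2}{\int_0^\ell|h|^2\diff x}.
\]
The map $h(x)\mapsto\overline{h(\ell-x)}$ preserves $V_A$. By \eqref{eq:end} the derivative is thus at most $3a$ for $\ell\ge1$.
\end{proof}

The third lemma bounds the contribution of one block, given a set of other frequencies.

\begin{lemma}\label{lem:smooth}
Let $A$ and $B$ be disjoint finite sets with $|B|=b\ge1$. Let $t>0$, $s\in\R$ and $0<\gamma\le1$ satisfy $|\omega-s|t/2\le\gamma$ for all $\omega\in B$. If $\mu=u_{[0,1]}+\delta\nu$ with a probability measure $\nu$ on $[0,1]$, then
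\[
\frac{D_{A\cup B}(\mu)}{D_A(\mu)}\le\Bigl(1+\frac\delta{bt}\Bigr)^b\Bigl(\frac\gamma{\sin\gamma}\Bigr)^{2b}\,\frac{D_{A\cup B}[1+t]}{D_A[1+t]}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Consider $b$ functions in $V_{A\cup B}$ whose coefficients at the frequencies in $B$ form the matrix $\bC$. By the Schur complement formula, their components orthogonal to $V_A$ have Gram determinant $|\det\bC|^2D_{A\cup B}/D_A$. The Gram determinant of the functions themselves is at least as large. This holds for both measures in the statement.

Choose $h_1,\dots,h_b\in V_{A\cup B}$ orthonormal and orthogonal to $V_A$ in $L^2[0,1+t]$. Their coefficient matrix satisfies $|\det\bC|^2=D_A[1+t]/D_{A\cup B}[1+t]$. Define
\[
Th(x)=\frac1t\int_0^th(x+y)e^{-\ii sy}\diff y.
\]
The map $T$ multiplies each $e^{\ii\omega x}$ by a scalar, and for $\omega\in B$ this scalar has modulus at least $(\sin\gamma)/\gamma$. So the Gram matrix $\boldsymbol\Gamma$ of $Th_1,\dots,Th_b$ in $L^2(\mu)$ satisfies
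\[
\det\boldsymbol\Gamma\ge\Bigl(\frac{\sin\gamma}\gamma\Bigr)^{2b}\frac{D_A[1+t]}{D_{A\cup B}[1+t]}\cdot\frac{D_{A\cup B}(\mu)}{D_A(\mu)}.
\]
On the other hand, $\int_0^1|Th_j|^2\diff x\le1$ by Jensen's inequality, and $\sum_j|Th_j(x)|^2\le1/t$ for $0\le x\le1$ by Bessel's inequality. Thus $\trace\boldsymbol\Gamma\le b+\delta/t$, and $\det\boldsymbol\Gamma\le(1+\delta/(bt))^b$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:det} and~\ref{th:main}]
After an affine change of $x$ we may take $K=[0,1]$. Put $\mu=u_K+\delta\nu$, and assume first that all $q_\omega$ are zero. Take the blocks of Lemma~\ref{lem:blocks} and let
\[
b_m=|B_m|,\qquad U_m=B_m\cup\dots\cup B_r,\qquad t_m=\theta/y_m.
\]
With $t_0=0$ we have $t_0<t_1\le\dots\le t_r$. Apply Lemma~\ref{lem:smooth} with $A=U_{m+1}$, $B=B_m$, $s=s_m$, $t=t_m$ and $\gamma=4\theta$, and multiply over $m$. The left sides telescope. Regrouping the right sides gives
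\[
\frac{D_\Omega(\mu)}{D_\Omega[1]}\le\Bigl(\frac{4\theta}{\sin4\theta}\Bigr)^{2p}\,\prod_{m=1}^r\Bigl(1+\frac{\delta y_m}{\theta b_m}\Bigr)^{b_m}\,\prod_{m=1}^r\frac{D_{U_m}[1+t_m]}{D_{U_m}[1+t_{m-1}]}.
\]
By the weighted inequality of the arithmetic and geometric means and Lemma~\ref{lem:blocks}(iii), the first product is at most
\[
\Bigl(1+\frac\delta{\theta p}\sum_my_m\Bigr)^p\le\Bigl(1+\frac{8\delta}\theta\Bigr)^p.
\]
By Lemma~\ref{lem:blocks}(ii), Lemma~\ref{lem:extend} applies to each $U_m$. So the logarithm of the second product is at most
\[
3\sum_{m=1}^r(t_m-t_{m-1})\sum_{l\ge m}b_ly_l=3\sum_{l=1}^rb_ly_lt_l=3\theta p.
\]
This proves Theorem~\ref{th:det} for simple frequencies.

In general, replace each $\omega$ by the frequencies $\omega+j\epsilon$, $0\le j\le q_\omega$, with small $\epsilon>0$. The resulting space has the basis $e^{\ii\omega x}((e^{\ii\epsilon x}-1)/(\ii\epsilon))^j$, which converges uniformly on $[0,1]$ to $x^je^{\ii\omega x}$ as $\epsilon\to0$. The inequality is invariant under a change of basis, so it passes to the limit. Theorem~\ref{th:main} now follows from Theorem~\ref{th:level} with $\kappa=\kappa(1,1/4)<100$.
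\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gp}]
By Bochner's theorem $c(x)=\int e^{\ii\omega x}\sigma(\diff\omega)$ for a finite measure $\sigma$, and $C_\xi$ is of trace class. The Fredholm expansion and two applications of the Cauchy--Binet formula for integrals give
\begin{align*}
\det(I+\tau C_\xi)&=\sum_{p\ge0}\frac{\tau^p}{p!}\int\det\bigl(c(x_j-x_l)\bigr)_{j,l\le p}\diff\xi^{\otimes p}\\
&=\sum_{p\ge0}\frac{\tau^p}{(p!)^2}\iint\bigl|\det(e^{\ii\omega_jx_l})_{j,l\le p}\bigr|^2\diff\sigma^{\otimes p}\diff\xi^{\otimes p}\\
&=\sum_{p\ge0}\frac{\tau^p}{p!}\int D_{\{\omega_1,\dots,\omega_p\}}(\xi)\diff\sigma^{\otimes p}.
\end{align*}
The last integrand is read as zero if two frequencies coincide. By Theorem~\ref{th:main} its value for $\eta$ is at most $100^p$ times its value for $\xf$. Comparing the series term by term proves the claim.
\end{proof}

The function $\log(x/\sin x)$ is convex on $[0,1]$, vanishes at $0$, and is less than $0.175$ at $1$. For the next two proofs we therefore have
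\begin{equation}\label{eq:kappa}
\log\kappa(\delta,\theta)\le8\delta/\theta+4.4\,\theta.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:eig}]
Take $\nu$ from \eqref{eq:dom}, and let $\mu_1\ge\dots\ge\mu_p\ge0$ be the eigenvalues of $\alpha\M(\xf)^{-1}\M(\nu)$. The eigenvalue in question is at most $1+\mu_j$. By Theorems~\ref{th:level} and~\ref{th:det}, $j\log(1+\delta\mu_j)\le p\log\kappa(\delta,\theta)$. For $\theta=j/(4p)$ and $\delta=\theta^2$, \eqref{eq:kappa} gives $\log(1+\theta^2\mu_j)\le3.1$. Hence $\mu_j\le340(p/j)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Split a subsampling design $\eta$ into measures $\eta_j$ with densities $f_\eta f_j/f_X\le f_j$ and masses $\alpha b_j$, where $\sum_jb_j=1$. Let $J$ be the set of $j$ with $\int f_j>\alpha/k$. For $j\notin J$ we have $\eta_j\le\xi_j$. For $j\in J$ we have, as in \eqref{eq:dom}, $\eta_j\le\xi_j+\alpha b_j\nu_j$ with a probability measure $\nu_j$ on the plateau of $\xi_j$.

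Put $\delta=1/(32k^2)$ and $\bB_j=\delta\alpha b_j\M(\nu_j)$. Then $\delta\M(\eta)\le\M(\xi)+\sum_{j\in J}\bB_j$. Add the $\bB_j$ one at a time and use the monotonicity in Lemma~\ref{lem:convex}. Together with Theorems~\ref{th:level} and~\ref{th:det}, applied to the normalized $f_j$, this gives
\[
\log\frac{\det(\delta\M(\eta))}{\det\M(\xi)}\le\sum_{j\in J}H(\M(\xi_j),\bB_j)\le p\sum_{j\in J}\log\kappa(k\delta b_j,\theta).
\]
For $\theta=1/(4k)$ the right side is at most $2.1p$ by \eqref{eq:kappa}. The efficiency is therefore at least $\delta e^{-2.1}>1/(300k^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:quantile}]
Put $\Lambda=\log(1/\alpha)\ge1$ and $b=\Lambda^{-1/2}$. We start with (ii). For $\alpha\le\epsilon\le1$ let the covariate have the distribution $\epsilon u_{[-1,1]}+(1-\epsilon)u_{[-b,b]}$. The design $\alpha u_{[-1,1]}$ is feasible, so the optimal determinant is at least $\alpha^{q+1}\det\M(u_{[-1,1]})$.

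Let $v=2\min(F_X(x),1-F_X(x))$. The image of $\xi_w$ under $v$ is a measure of mass $\alpha$ that does not depend on $\epsilon$. For $|x|>b$ we have $v=\epsilon(1-|x|)$. Hence, on $[-1,1]$,
\[
x^2(1-x^2)^2\le b^2+4(v/\epsilon)^2\,\mathbf 1\{v\le\epsilon\}.
\]
Integrate with respect to $\xi_w$, and average over $\epsilon$ with the density $1/(\Lambda\epsilon)$ on $[\alpha,1]$. Since $\int_v^\infty4v^2\epsilon^{-3}\diff\epsilon=2$, there is an $\epsilon$ for which
\[
\int x^2(1-x^2)^2\diff\xi_w\le3\alpha/\Lambda.
\]
Hadamard's inequality for the monic basis $1$, $x$, $x^2$, $x^j(x^3-x)$, $0\le j\le q-3$, now gives $\det\M(\xi_w)\le\alpha^{q+1}(3/\Lambda)^{q-2}$. This proves (ii).

For (i) use $\epsilon u_{[0,1]}+(1-\epsilon)u_{[0,b]}$ and $v=1-F_X(x)$. Then $x^2(1-x)^2\le b^2+(v/\epsilon)^2\mathbf 1\{v\le\epsilon\}$ on $[0,1]$. The same averaging and the basis $1$, $x$, $x^j(x^2-x)$, $0\le j\le q-2$, give $\det\M(\xi_w)\le\alpha^{q+1}(3/\Lambda)^{q-1}$ for some $\epsilon$. Comparison with the feasible design $\alpha u_{[0,1]}$ completes the proof.
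\end{proof}

\end{document}
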